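\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}^2}

\begin{document}
\title{\Large\bf A Short Proof of Strong Duality for Stochastic
Linear-quadratic Control Problems with Affine Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.6in}
\noindent{\bf Abstract.} Gou, Huang, Long and Kang proved strong duality,
under the Slater condition, for stochastic linear-quadratic control problems
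with bounded random coefficients, a uniformly convex cost and finitely many
affine equality and inequality constraints. We prove their theorem by one
induction on the number of constraints. The induction constructs the optimal
control and the multipliers together. It uses no separation theorem, Farkas
lemma or compactness argument, and it needs only feasibility in place of the
Slater condition. Under their additional boundedness assumption on the Riccati
feedback gain, a change of control variable then gives the feedback form, the
explicit dual problem and the KKT condition.

\medskip
\noindent{\bf Keywords:} Stochastic control; Affine constraint; Strong
duality; KKT condition.
\end{minipage}
\end{center}

\section{Introduction}

Stochastic linear-quadratic control problems (SLQ problems) are among the few
stochastic control problems with explicit optimal feedbacks. The feedback comes
from a Riccati equation, as Wonham \cite{Wonham} showed for deterministic
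coefficients. For random coefficients this is a backward stochastic
differential equation (BSDE), studied by Bismut \cite{Bismut} and solved by
Tang \cite{Tang} under definiteness conditions and by Sun, Xiong and Yong
\cite{SXY} under uniform convexity.

Constraints are commonly handled by Lagrangian duality; see \cite{LZ} for
integral quadratic constraints, \cite{ZZ1,ZZ2} for terminal equality
constraints, and \cite{SXZ} for a recent application to mean-field costs. Gou,
Huang, Long and Kang \cite{GHLK} treated finitely many affine equalities and
inequalities with random coefficients. Their main result is strong duality
\cite[Theorem 3.2]{GHLK}, which leads to the recovery of the optimal control
from the dual problem and to the KKT condition
\cite[Theorems 3.3 and 3.4]{GHLK}.

There are two standard ways to prove such a theorem. The one taken in
\cite{GHLK,ZZ2} starts from an optimal control, separates two convex sets, and
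uses a constraint qualification to exclude a degenerate hyperplane. The other
starts from an optimal control, writes the first-order condition on the cone
of feasible directions, and applies the Farkas lemma. It explains the classical
fact that finitely many affine constraints need no qualification (see
\cite[Theorem 28.2]{Rock} in finite dimensions), but it leaves the real work to
the Farkas lemma; see \cite{Dax,Bartl} for proofs of that lemma.

The aim of this paper is a direct proof that needs none of these steps. It has
two independent parts.
\begin{enumerate}
\item For a uniformly convex cost and a nonempty admissible set, one short
induction (Lemma \ref{lem}) produces the optimal control and the multipliers,
and hence strong duality (Theorem \ref{duality}). Its only tool is orthogonal
projection onto a closed affine subspace. The Slater condition and the linear
independence of the equality constraints, both used in \cite{GHLK}, are not
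needed.
\item Under the assumption on the feedback gain made in \cite{GHLK}, a change
of control variable removes the state from the cost and the constraints at once
(Theorem \ref{feedback}). This replaces the maximum principle, the
forward-backward system, the verification argument and the decoupling ansatz
of \cite{GHLK}.
\end{enumerate}
Together they give Theorems 3.1--3.4 of \cite{GHLK}.

The ideas behind both parts have earlier sources. Dropping a constraint, and
passing to its hyperplane if it is then violated, is the recursion of Seidel's
linear programming algorithm \cite{Seidel}, and is close to the dual active set
method of Goldfarb and Idnani \cite{GI}. Induction by restriction to a
hyperplane also underlies algebraic proofs of the Farkas lemma such as Bartl's
\cite{Bartl}. Here the induction is run on the duality inequality itself, so
that an argument of the size needed for the Farkas lemma alone proves the whole
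theorem. The second part is the classical completion of squares, used for a
terminal constraint in \cite[Proposition 3.1]{ZZ2}.

Section 2 formulates the problem. Section 3 proves strong duality, the feedback
form and the KKT condition. Section 4 characterizes the invertibility
assumption of \cite{GHLK} and gives an example, and Section 5 concludes.

\section{Preliminaries}

This section fixes the setting and records the standard facts that we use.

\subsection{Problem Formulation}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration
$(\mathcal F_t)$, and fix $0\le s<T$ and $\xi\in\R^n$. All processes are
progressively measurable, and terminal data are $\mathcal F_T$-measurable. We
write $\langle\cdot,\cdot\rangle$ for Euclidean inner products and $\LL$ for the
square integrable processes on $[s,T]$ of any fixed dimension, with
$(y,z)=\E\int_s^T\langle y,z\rangle dt$. Let $\U$ be the space $\LL$ of
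$\R^m$-valued processes, and $\X$ the space of continuous $\R^n$-valued
processes with $\E\sup_t|X(t)|^2<\infty$.

The state $X$ of a control $u\in\U$ solves
\begin{equation}\label{state}
dX=(AX+Bu)\,dt+(CX+Du)\,dW,\qquad X(s)=\xi,
\end{equation}
and the cost is
\begin{align*}
J(u)={}&(EX,X)+2(Fu,X)+(Iu,u)+\E\langle MX(T),X(T)\rangle\\
&+2\big[(X,G)+(u,K)+\E\langle X(T),N\rangle\big].
\end{align*}
For $a\in\R^l$ and $0\le l'\le l$, define $g=(g_1,\dots,g_l)^\top$ and the
admissible set by
\begin{gather*}
g_i(u)=(X,\alpha_i)+(u,\beta_i)+\E\langle X(T),\gamma_i\rangle-a_i,\\
U^{ad}=\{u\in\U:\ g_i(u)\le0\ (i\le l'),\ \ g_i(u)=0\ (i>l')\}.
\end{gather*}
The random matrices $A,B,C,D,E,F,I,M$ are bounded, with $E,I,M$ symmetric. The
processes $G,K,\alpha_i,\beta_i$ and the random vectors $N,\gamma_i$ are square
integrable. This includes the setting of \cite{GHLK}.

\begin{assumption}\label{feas}
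$U^{ad}\neq\emptyset$.
\end{assumption}

\begin{assumption}\label{conv}
Let $q(u)$ be the value of $J(u)$ when $\xi,G,K,N$ are replaced by zero. There
is $\varepsilon>0$ such that $q(u)\ge\varepsilon(u,u)$ for all $u\in\U$.
\end{assumption}

\begin{remark}
The Slater condition of \cite{GHLK} implies Assumption \ref{feas}. Assumption
\ref{conv} is the intended form of \cite[Assumption 2.2]{GHLK}, namely the
uniform convexity under which that paper invokes \cite{SXY}. (As printed, it
has an unsquared norm and is required for every $\varepsilon>0$, which is
impossible.) If the inequality is imposed on states starting from $\xi$, then
replacing $u$ by $tu$ and letting $t\to\infty$ gives our form.
\end{remark}

\begin{prob}\label{primal}
Minimize $J$ over $U^{ad}$.
\end{prob}

\subsection{Standard Facts}

By the usual estimate for \eqref{state}, the map $u\mapsto X$ is continuous and
affine from $\U$ to $\X$. Hence $g_i$ and $J-q$ are continuous affine
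functionals, and under Assumption \ref{conv}, $\sqrt q$ is an equivalent
Hilbert norm on $\U$. If $f$ is $J$ plus a continuous affine functional, the
Riesz theorem gives $f(u)=q(u-u_f)+\text{const}$ for some $u_f\in\U$. So $f$ is
convex and differentiable, and orthogonal projection of $u_f$ shows:
\begin{itemize}
\item[(P)] On each nonempty closed affine subspace $V\subset\U$, $f$ has exactly
one minimizer. It is the point $u\in V$ such that $f'(u)$ vanishes on $V-u$.
\end{itemize}

\section{Dual Problem and the KKT Condition}

We first prove strong duality from (P) alone, and then compute the dual
problem. Assumption \ref{conv} is in force throughout. Put
\[
\widetilde J(\lambda,u)=J(u)+2\langle\lambda,g(u)\rangle,\qquad
\K=\{\lambda\in\R^l:\ \lambda_i\ge0\ (i\le l')\}.
\]
The relaxed problem is the following.

\begin{prob}\label{relaxed}
Given $\lambda\in\R^l$, minimize $\widetilde J(\lambda,\cdot)$ over $\U$.
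\end{prob}

By (P) it has a unique solution $u^*(\lambda)$. With
$d(\lambda)=\widetilde J(\lambda,u^*(\lambda))$, the dual problem of
\cite{GHLK} is as follows.

\begin{prob}\label{dual}
Maximize $d$ over $U_0=\{\lambda\in\K:\ u^*(\lambda)\in U^{ad}\}$.
\end{prob}

\subsection{Strong Duality}

\begin{lem}\label{lem}
Let Assumption \ref{conv} hold. Let $V\subset\U$ be a closed affine subspace
and $h_1,\dots,h_k$ continuous affine functionals on $\U$. If the set
$Z=\{u\in V:\ h_i(u)\le0\ (i\le k)\}$ is nonempty, then there are
$\widehat u\in Z$ and $\mu_1,\dots,\mu_k\ge0$ such that
\begin{equation}\label{key}
J(\widehat u)\le J(u)+\sum_{i=1}^k\mu_ih_i(u)\qquad\text{for all }u\in V.
\end{equation}
\end{lem}

\begin{proof}
The sum is nonpositive on $Z$. So \eqref{key} implies that $\widehat u$
minimizes $J$ on $Z$, and that equality holds at $u=\widehat u$.

We use induction on $k$, for all $V$ at once. The case $k=0$ is (P). For
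$k\ge1$, let $v$ be the point that the induction hypothesis gives for $V$ and
$h_1,\dots,h_{k-1}$. If $h_k(v)\le0$, keep $v$ and its multipliers and put
$\mu_k=0$.

Suppose $h_k(v)>0$. The segment from $v$ to a point of $Z$ meets
$V'=\{u\in V:\ h_k(u)=0\}$, and $h_1,\dots,h_{k-1}$ are nonpositive along it.
So the induction hypothesis also applies to $V'$. It gives
$\widehat u\in Z\cap V'$ and $\mu_1,\dots,\mu_{k-1}\ge0$ such that
$f=J+\sum_{i<k}\mu_ih_i$ is minimized on $V'$ at $\widehat u$, with
$f(\widehat u)=J(\widehat u)$. Since $v$ minimizes $J$ on $V$ under the first
$k-1$ constraints,
\[
f(v)\le J(v)\le J(\widehat u)=f(\widehat u).
\]
By convexity $f'(\widehat u)(v-\widehat u)\le f(v)-f(\widehat u)\le0$, so
\[
\mu_k:=-\frac{f'(\widehat u)(v-\widehat u)}{h_k(v)}\ge0 .
\]
The derivative of $f+\mu_kh_k$ at $\widehat u$ vanishes on $V'-\widehat u$ by
(P), and on $v-\widehat u$ by the choice of $\mu_k$. These directions span
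$V-\widehat u$, because $V'$ is a hyperplane of $V$ that misses $v$. By (P),
the minimum of $f+\mu_kh_k$ on $V$ is its value at $\widehat u$, which is
$J(\widehat u)$. This is \eqref{key}.
\end{proof}

The main theorem follows by comparing \eqref{key} with weak duality.

\begin{thm}\label{duality}
Under Assumptions \ref{feas} and \ref{conv}, Problem \ref{primal} has a unique
solution $\widehat u$, Problem \ref{dual} is solvable, and each of its
solutions $\lambda^*$ satisfies
\[
\widetilde J(\lambda^*,u^*(\lambda^*))=J(\widehat u),\qquad
u^*(\lambda^*)=\widehat u .
\]
A point $\lambda\in U_0$ solves Problem \ref{dual} if and only if
$\lambda_ig_i(u^*(\lambda))=0$ for all $i\le l'$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem} with $V=\U$ to the functionals $2g_i$ $(i\le l)$ and
$-2g_i$ $(i>l')$, and take the difference of the two multipliers of each
equality. This gives $\widehat u\in U^{ad}$ and $\bar\lambda\in\K$ with
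$J(\widehat u)\le d(\bar\lambda)$. On the other hand,
\begin{equation}\label{weak}
d(\lambda)\le\widetilde J(\lambda,u)\le J(u)\qquad
(\lambda\in\K,\ u\in U^{ad}).
\end{equation}
Hence $J(\widehat u)=\min_{U^{ad}}J=\max_{\K}d=d(\bar\lambda)$.

Let $u$ be any minimizer on $U^{ad}$ and $\lambda$ any maximizer on $\K$. Both
inequalities in \eqref{weak} are then equalities. The first gives
$u=u^*(\lambda)$. Thus the minimizer is unique and $\lambda\in U_0$, so $d$ has
the same maximizers on $U_0$ as on $\K$. The second gives $\lambda_ig_i(u)=0$
for every $i$, since these terms are nonpositive. Conversely, if
$\lambda\in U_0$ and $\lambda_ig_i(u^*(\lambda))=0$ for $i\le l'$, then
$d(\lambda)=J(u^*(\lambda))\ge J(\widehat u)$, so $\lambda$ is a maximizer.
\end{proof}

\subsection{Feedback Form and the KKT Condition}

The explicit formulas of \cite{GHLK} are written in terms of the Riccati
equation
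\begin{equation}\label{ric}
\begin{cases}
dP=-\big[E+PA+A^\top P+C^\top\Lambda+\Lambda C+C^\top PC-L^\top S^{-1}L\big]dt
+\Lambda\,dW,\\
P(T)=M,
\end{cases}
\end{equation}
where $S=I+D^\top PD$ and $L=F^\top+B^\top P+D^\top\Lambda+D^\top PC$, and of
the linear BSDEs
\begin{equation}\label{bsde}
\begin{cases}
dQ=-\big[A^\top Q+C^\top\pi+G-L^\top S^{-1}\psi\big]dt+\pi\,dW, & Q(T)=N,\\
dR_i=-\big[A^\top R_i+C^\top r_i+\alpha_i-L^\top S^{-1}\rho_i\big]dt+r_i\,dW,
& R_i(T)=\gamma_i,
\end{cases}
\end{equation}
where $\psi=K+B^\top Q+D^\top\pi$ and $\rho_i=\beta_i+B^\top R_i+D^\top r_i$.
We quote two existence results, which do not involve constraints. The first is
also quoted in \cite{GHLK}, and serves only to define $S$ and $L$.

\begin{prop}[{\cite[Theorems 6.1 and 6.3, Lemma 2.1]{SXY}}]\label{exist}
\leavevmode
\begin{enumerate}
\item[(I)] Under Assumption \ref{conv}, equation \eqref{ric} has a symmetric
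solution $(P,\Lambda)$ with $P$ bounded and continuous, $\Lambda\in\LL$, and
$S$ uniformly positive definite.
\item[(II)] Suppose that $\int_s^T(|A_0|+|C_0|^2)dt$ is essentially bounded,
$\E(\int_s^T|\varphi|dt)^2<\infty$, $\sigma\in\LL$ and $\E|\eta|^2<\infty$.
Then the equations
\begin{align*}
dx&=(A_0x+\varphi)\,dt+(C_0x+\sigma)\,dW, & x(s)&=\xi,\\
dy&=-(A_0^\top y+C_0^\top z+\varphi)\,dt+z\,dW, & y(T)&=\eta
\end{align*}
have unique solutions $x\in\X$ and $(y,z)\in\X\times\LL$.
\end{enumerate}
\end{prop}

In \cite{SXY}, (I) is stated on $[0,T]$. To apply it, let $I$ be the identity
and the other coefficients zero on $[0,s)$. We fix a solution as in (I) and
impose \cite[Assumption 3.1]{GHLK}.

\begin{assumption}\label{gain}
For $\Theta=S^{-1}L$, the random variable $\int_s^T|\Theta|^2dt$ is essentially
bounded.
\end{assumption}

Now (II) applies to $A_0=A-B\Theta$ and $C_0=C-D\Theta$. Taking
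$\varphi=G-\Theta^\top K$ and $\varphi=\alpha_i-\Theta^\top\beta_i$, which is
allowed by the Cauchy--Schwarz inequality, shows that each equation in
\eqref{bsde} has a unique solution in $\X\times\LL$. In particular
$\psi,\rho_i\in\U$. Write $R=(R_1,\dots,R_l)$, $\rho=(\rho_1,\dots,\rho_l)$ and
\begin{gather*}
c=\E\langle P(s)\xi+2Q(s),\xi\rangle,\qquad
\Gamma=\E\int_s^T\rho^\top S^{-1}\rho\,dt,\\
b=\E[R(s)^\top]\xi-a-\E\int_s^T\rho^\top S^{-1}\psi\,dt .
\end{gather*}

\begin{thm}\label{feedback}
Under Assumptions \ref{conv} and \ref{gain}, $u^*(\lambda)$ is the unique
$u\in\U$ that satisfies, with its state $X$,
\begin{equation}\label{fb}
u=-S^{-1}(LX+\psi+\rho\lambda).
\end{equation}
Moreover,
\begin{equation}\label{formulas}
d(\lambda)=c-(S^{-1}\psi,\psi)+2\langle b,\lambda\rangle
-\langle\Gamma\lambda,\lambda\rangle,\qquad
g(u^*(\lambda))=b-\Gamma\lambda .
\end{equation}
\end{thm}

\begin{proof}
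For $u\in\U$ put $w=u+\Theta X$. Assumption \ref{gain} gives $\Theta X\in\U$
for every $X\in\X$, and \eqref{state} becomes
\[
dX=(A_0X+Bw)\,dt+(C_0X+Dw)\,dW,\qquad X(s)=\xi .
\]
By (II), every $w\in\U$ determines $X\in\X$ and hence $u=w-\Theta X$. So
$u\mapsto w$ is a bijection of $\U$.

Let $\simeq$ denote equality up to the differential of a local martingale.
It\^o's formula, with \eqref{state}, \eqref{ric} and \eqref{bsde}, gives
\begin{align*}
&d\langle PX,X\rangle
+\big[\langle EX,X\rangle+2\langle Fu,X\rangle+\langle Iu,u\rangle\big]dt\\
&\qquad\simeq\big[\langle S^{-1}LX,LX\rangle+2\langle LX,u\rangle
+\langle Su,u\rangle\big]dt=\langle Sw,w\rangle dt,\\
&d\langle R_i,X\rangle
+\big[\langle\alpha_i,X\rangle+\langle\beta_i,u\rangle\big]dt
\simeq\big[\langle\rho_i,\Theta X\rangle+\langle\rho_i,u\rangle\big]dt
=\langle\rho_i,w\rangle dt .
\end{align*}
The last line also holds with $(Q,G,K,\psi)$ in place of
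$(R_i,\alpha_i,\beta_i,\rho_i)$. After integration from $s$ to $t$, every
displayed term has an integrable supremum in $t$, since $P,S$ are bounded,
$X,Q,R_i\in\X$ and $u,w,\psi,\rho_i\in\U$. The omitted local martingales
therefore have integrable suprema and are martingales. Taking expectations,
\begin{equation}\label{normal}
J(u)=c+(Sw,w)+2(\psi,w),\qquad
g_i(u)=\E\langle R_i(s),\xi\rangle-a_i+(\rho_i,w).
\end{equation}
Thus $\widetilde J(\lambda,u)$ equals $(Sw,w)+2(\psi+\rho\lambda,w)$ plus a term
independent of $w$. Its unique minimizer is $w=-S^{-1}(\psi+\rho\lambda)\in\U$,
which is \eqref{fb}. Inserting this $w$ in \eqref{normal} gives
\eqref{formulas}.
\end{proof}

Combining the two theorems gives the KKT condition.

\begin{thm}\label{kkt}
Under Assumptions \ref{feas}, \ref{conv} and \ref{gain}, a control $u\in\U$
solves Problem \ref{primal} if and only if it satisfies \eqref{fb} for some
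$\lambda\in\R^l$ with
\begin{equation}\label{comp}
\begin{cases}
\lambda_i\ge0,\quad (b-\Gamma\lambda)_i\le0,\quad
\lambda_i(b-\Gamma\lambda)_i=0, & i\le l',\\
(b-\Gamma\lambda)_i=0, & i>l'.
\end{cases}
\end{equation}
The solutions of \eqref{comp} are exactly those of Problem \ref{dual}. If
$\Gamma$ is positive definite, there is only one.
\end{thm}

\begin{proof}
By \eqref{formulas}, condition \eqref{comp} says that $\lambda\in U_0$ and
$\lambda_ig_i(u^*(\lambda))=0$ for $i\le l'$, while \eqref{fb} says that
$u=u^*(\lambda)$. Now apply Theorem \ref{duality}. If $\Gamma$ is positive
definite, then $d$ is strictly concave on the convex set $U_0$.
\end{proof}

\begin{remark}
In the notation of \cite{GHLK}, $(b-\Gamma\lambda)_i=\delta_i(\lambda)-a_i$. The
inequalities $\delta_i(\lambda)\le a_i$ are not displayed in
\cite[Theorem 3.4]{GHLK}; they enter there through $\lambda^*\in U_0$. Example
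\ref{ex} shows that they are needed.
\end{remark}

\section{A Criterion for Invertibility}

Positive definiteness of $\Gamma$ is the invertibility assumption of
\cite{GHLK}. The identities \eqref{normal} also tell us when it holds.

\begin{thm}\label{inv}
Under Assumptions \ref{conv} and \ref{gain}, the following are equivalent:
(i) $\Gamma$ is positive definite; (ii) $\rho_1,\dots,\rho_l$ are linearly
independent in $\U$; (iii) $g:\U\to\R^l$ is surjective.
\end{thm}

\begin{proof}
For $\theta\in\R^l$, the number
$\langle\Gamma\theta,\theta\rangle=(S^{-1}\rho\theta,\rho\theta)\ge0$ vanishes
exactly when $\rho\theta=0$. Since $w$ in \eqref{normal} ranges over $\U$, this
happens exactly when $\langle\theta,g(\cdot)\rangle$ is constant. The affine
map $g$ is surjective exactly when no $\theta\ne0$ has this property.
\end{proof}

\begin{remark}
Condition (iii) does not involve the cost. The implication
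(ii)$\Rightarrow$(i) is \cite[Theorem 4.2]{GHLK}. That paper also represents
$\rho_i$ through Malliavin derivatives; we neither use nor reprove those
formulas. For the constraint that fixes $\E X(T)$, the implication
(iii)$\Rightarrow$(i) appears in the proof of \cite[Theorem 3]{SXZ}.
\end{remark}

The following example has no Slater point, and its matrix $\Gamma$ is singular.

\begin{example}\label{ex}
On $[0,1]$ take the scalar system $dX=u\,dW$, $X(0)=0$, with $J(u)=(u,u)$ and
the two inequality constraints given by $g_1(u)=\E[X(1)W(1)]-1$ and $g_2=-g_1$.
Then $P=L=\psi=0$, $S=1$, $R=(W,-W)$, $\rho=(1,-1)$ and $b=(-1,1)^\top$. Hence
\[
u^*(\lambda)=\lambda_2-\lambda_1,\qquad
d(\lambda)=2(\lambda_2-\lambda_1)-(\lambda_2-\lambda_1)^2 .
\]
The dual solutions are $(t,t+1)^\top$, $t\ge0$. Each gives $\widehat u=1$ and
$d=J(\widehat u)=1$. The inadmissible control $u=0$, with $\lambda=0$,
satisfies \eqref{fb} and all of \eqref{comp} except $(b-\Gamma\lambda)_2\le0$.
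\end{example}

\section{Conclusions}

For a feasible, uniformly convex SLQ problem with finitely many affine
constraints, strong duality follows from orthogonal projection by adding one
constraint at a time. The Riccati equation is needed only to express the answer
in feedback form, which under Assumption \ref{gain} takes one change of control
variable. The induction relies on the number of constraints being finite, so it
does not cover almost sure constraints such as those of \cite{ZZ2}.

\end{document}
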